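# A-QUASICONVEXITY AND GLOBAL OPTIMALITY OF STATIONARY POINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A function $f$ on $\mathbb R^n$ is $A$-quasiconvex if $f-\langle v,\cdot\rangle$ is quasiconvex for each $v\in A$. In this paper, we determine the sets $A$ containing $0$ for which $A$-quasiconvexity implies pseudoconvexity. For $C^\infty$ functions, $0$ and two linearly independent vectors suffice. For $C^k$ functions with $k$ finite, no finite set and no pointed closed convex cone suffices. The two cases are linked by a cross-ratio inequality at stationary points of $C^k$ functions, $k\ge3$, whose best constant is $(k/(k-2))^2$. We also characterize the sets containing $0$ which force explicit quasiconvexity, and we give an application to fractional functions.

2020 *Mathematics Subject Classification.* 26B25, 90C26.

*Key words and phrases.* $A$-quasiconvexity, pseudoconvexity, stationary point, Burkholder function.

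## 1. Introduction

Local minimizers and stationary points of a convex function are global minimizers. Quasiconvex functions have neither property in general. On the other hand, by a theorem of Crouzeix [6], a function is convex as soon as all of its linear perturbations are quasiconvex. It is therefore natural to ask how many quasiconvex perturbations are needed to recover the two properties.

Several authors have studied restricted families of perturbations. In [11], Phu and An consider functions which remain quasiconvex under all small linear perturbations, and show that their local minimizers and stationary points are global minimizers; see also Barron, Goebel, and Jensen [2]. In [9], Khanh and Lassonde show that a whole line of perturbations forces a real-valued function on $\mathbb R^n$ to be convex. Arbitrary sets $A$ of perturbations are considered by Apetrii [1] and by Kuroiwa, Popovici, and Suzuki [10]. Theorem 3.2 of [10] contains the following implication:

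$$\text{if } f \text{ is } A\text{-quasiconvex and } 0\in\operatorname{int}A, \text{ then } f \text{ is explicitly quasiconvex.}\tag{1.1}$$

Each of these results uses infinitely many perturbations, lying on both sides of $0$.

In this paper, we find exactly how far the assumption $0\in\operatorname{int}A$ can be weakened among sets containing $0$, both in (1.1) and in its counterpart for stationary points. The answer depends on the smoothness of $f$, and for $n\ge 2$ it separates $C^\infty$ from every finite order of smoothness.

Our main result is the following. Let $v,w$ be linearly independent, and let $f$ be a $\{0,v,w\}$-quasiconvex function of class $C^k$, $k\ge3$. If $\nabla f(x)=0$, $f(y)<f(x)$, and $f(z)<f(x)$, then

$$\Big(\frac{k-2}{k}\Big)^2<\frac{\langle v,y-x\rangle\,\langle w,z-x\rangle}{\langle w,y-x\rangle\,\langle v,z-x\rangle}<\Big(\frac{k}{k-2}\Big)^2.\tag{1.2}$$

Letting $k\to\infty$, we see that a $\{0,v,w\}$-quasiconvex function of class $C^\infty$ is pseudoconvex. For each finite $k\ge 3$, we construct functions showing that the constants in (1.2) are best possible. These functions remain quasiconvex under a solid cone of perturbations, and yet they are not pseudoconvex.

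Two tools are borrowed from the theory of separately convex functions. The proof of (1.2) uses a staircase argument, which goes back to Faraco [8] and appears in a closely related form in Boros, Székelyhidi, and Volberg [3]. The examples start from the function of Burkholder [4] for sharp martingale inequalities, which we smooth, bend, and extend to a quasiconvex function on the whole space.

Section 2 collects notation and known facts. In Section 3, we prove (1.2), construct the examples, and characterize the sets $A$. In Section 4, we compare the characterizations and apply them to monotonicity of gradients and to fractional functions.

## 2. Preliminaries

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, $e_1,\dots,e_n$ for the standard basis, and $B(x,r)$ for an open ball. We put $t_+=\max\{t,0\}$. A closed convex cone $K$ is *pointed* if $K\cap(-K)=\{0\}$. A *ray* is a cone $[0,\infty)e$ with $e\ne0$.

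Let $f:\mathbb R^n\to\mathbb R\cup\{\infty\}$ be proper, that is, $\operatorname{dom}f=\{x\mid f(x)<\infty\}\neq\emptyset$. We put $L(f,<,\alpha)=\{x\mid f(x)<\alpha\}$, and call $f$ *quasiconvex* if these sets are convex for all $\alpha\in\mathbb R$. A quasiconvex function $f$ is *explicitly quasiconvex* if

$$x,y\in\operatorname{dom}f,\quad f(y)<f(x),\quad 0<\lambda<1\quad\Longrightarrow\quad f(x+\lambda(y-x))<f(x).$$

It is *essentially quasiconvex* if each local minimizer in $\operatorname{dom}f$ is a global minimizer.

The first property implies the second. For real-valued upper semicontinuous (usc) functions the two are equivalent. Indeed, if $x$ is not a local minimizer, then $x$ lies in the closure of the open convex set $L(f,<,f(x))$, so this set contains the open segment from $x$ to any of its points.

We put

$$f_v=f-\langle v,\cdot\rangle,\qquad Q(f)=\{v\in\mathbb R^n\mid f_v\text{ is quasiconvex}\}.$$

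Following [10], $f$ is *$A$-quasiconvex* if $A\subset Q(f)$. The set $Q(f)$ is unchanged by translating the variable or adding a constant to $f$. For an invertible matrix $T$,

$$Q\big(f\circ(T^{\top})^{-1}\big)=T^{-1}Q(f).\tag{2.1}$$

Let $f$ be real-valued. We call $x$ a *critical point* of $f$ if for each $d\in\mathbb R^n$ there are $x_i\to x$ and $t_i\downarrow0$ such that

$$f(x_i)\to f(x),\qquad\liminf_{i\to\infty}\frac{f(x_i+t_id)-f(x_i)}{t_i}\ge0.\tag{2.2}$$

Local minimizers are critical. So are *stationary points*, that is, points with $\nabla f(x)=0$. If $f$ is locally Lipschitzian, then $x$ is critical if and only if $0$ belongs to the Clarke subdifferential $\partial^Cf(x)$, see [5].

A differentiable function $f$ is *pseudoconvex* if $f(y)<f(x)$ implies $\langle\nabla f(x),y-x\rangle<0$. We need the following standard facts, see [7], and recall their short proofs.

**Proposition 2.1.** *Let $f$ be a differentiable function on $\mathbb R^n$. Then the following statements hold:*

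(i) *if $f$ is quasiconvex, then $f$ is pseudoconvex if and only if each stationary point is a global minimizer,*

(ii) *if $f$ is quasiconvex and of class $C^2$, then $\langle\nabla f(x),\xi\rangle=0$ implies $\langle\nabla^2f(x)\xi,\xi\rangle\ge0$,*

(iii) *if $n\ge2$, $f$ is of class $C^2$, and $\langle\nabla^2f(x)\xi,\xi\rangle>0$ whenever $x\ne0$, $\xi\ne0$, and $\langle\nabla f(x),\xi\rangle=0$, then $f$ is quasiconvex.*

*Proof.* In (i), necessity is clear. If $f(y)<f(x)$, then $\langle\nabla f(x),y'-x\rangle\le0$ for all $y'$ near $y$. Hence $\langle\nabla f(x),y-x\rangle<0$ unless $\nabla f(x)=0$, which gives sufficiency.

If (ii) fails, then $f$ has a strict local maximum along a line, which is impossible.

In (iii), the maximum of $f$ on a segment which avoids $0$ cannot be attained at an interior point. Since $n\ge2$, every segment is a limit of such segments. □

**Example 2.2.** Let

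$$\psi(t)=\min\{0,-t\},\qquad\phi(t)=\frac{27}{4}\Big(\frac{t^4}{4}-\frac{t^3}{3}\Big).$$

The function $\phi$ is a normalization of the quartic in [10, Remark 3.3]. Assume that $a\ge0$ or $a\le-1$. Then $\psi_a$ is monotone. The derivative $\phi'$ increases to $0$ on $(-\infty,0]$, decreases to $-1$ on $[0,2/3]$, and increases afterwards. Hence $\phi'-a$ never passes from a positive value to a negative one.

Thus $\psi$ and $\phi$ are $\big((-\infty,-1]\cup[0,\infty)\big)$-quasiconvex. However, $-1$ is a local minimizer of $\psi$, $0$ is a stationary point of $\phi$, and neither is a global minimizer.

## 3. Stationary points of A-quasiconvex functions

In this section, we prove the main results. We begin with the sets which will turn out to be the only obstructions. They are modeled on Example 2.2.

**Definition 3.1.** Let $K\subset\mathbb R^n$ be a closed convex cone. A set $A$ is said to be *split by $K$* if there exists $e\in K\setminus(-K)$ such that $A\subset K\cup(-e-K)$.

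We use three kinds of cones: rays, pointed cones, and half spaces $\{v\mid\langle v,u\rangle\ge0\}$ with $u\neq0$. We put

$$K_0=\{(a,\bar v)\in\mathbb R\times\mathbb R^{n-1}\mid\|\bar v\|\le a\},\qquad S_0=K_0\cup(-e_1-K_0),$$

$$\Gamma(u)=\{v\mid\langle v,u\rangle\ge\|v\|\ \text{ or }\ \langle v,u\rangle\le-1-\|v\|\}.$$

**Lemma 3.2.** *For $A\subset\mathbb R^n$, the following statements are equivalent:*

(i) *$A$ is split by a pointed cone,*

(ii) *$A\subset\Gamma(u)$ for some $u\ne0$,*

(iii) *$TA\subset S_0$ for some invertible matrix $T$.*

*If these statements hold and $A$ lies in a line through $0$, then $A$ is split by a ray.*

*Proof.* Assume (i). There is $u$ with $\langle\cdot,u\rangle>0$ on $K\setminus\{0\}$. After multiplying $u$ by a large number, we have $\langle v,u\rangle\ge\|v\|$ on $K$ and $\langle e,u\rangle\ge1+\|e\|$. This gives (ii).

Assume (ii), and let $u_2,\dots,u_n$ be an orthonormal basis of $u^\perp$. Then (iii) holds with $Tv=(\langle v,u\rangle,\langle v,u_2\rangle,\dots,\langle v,u_n\rangle)$. If (iii) holds, then $A$ is split by $T^{-1}K_0$.

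For the last statement, we may assume that $A$ contains a nonzero vector. By (ii), the line is not orthogonal to $u$, so it contains $e$ with $\langle e,u\rangle=1$. If $te\in\Gamma(u)$, then $t\ge0$ or $t\le-1$. □

The next lemma applies the argument behind (1.1) to a whole ball of directions.

**Lemma 3.3.** *Let $f$ be real-valued and usc, $x$ a critical point of $f$, and $f(y)<f(x)$. Then $Q(f)\subset\Gamma((y-x)/\varepsilon)$ for some $\varepsilon>0$. In particular, $\langle v,y-x\rangle\ne0$ for each nonzero $v\in Q(f)$.*

*Proof.* Choose $\varepsilon>0$ such that $f<f(x)-\varepsilon$ on $B(y,\varepsilon)$. Let $v\in Q(f)\setminus\{0\}$ and $d\in B(y-x,\varepsilon)$, and take $x_i,t_i$ as in (2.2). If $-\varepsilon<\langle v,d\rangle<0$, then

$$f_v(x_i+d)<f_v(x_i)<f_v(x_i+t_id)$$

for large $i$, contrary to quasiconvexity of $f_v$. Hence the open interval with center $\langle v,y-x\rangle$ and radius $\varepsilon\|v\|$ does not meet $(-\varepsilon,0)$. This means that $v\in\Gamma((y-x)/\varepsilon)$. □

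Next, we show that two independent perturbations limit how flat a function can be. After a change of variables in the epigraph, the proof is a discrete staircase of the kind used for separately convex functions in [3, Lemma 9].

**Lemma 3.4.** *Let $c_1,c_2\ne0$, $0<\mu<1$, and $N>2/(1-\mu)$. Let $g:\mathbb R^2\to\mathbb R$ be usc and $\{0,c_1e_1,c_2e_2\}$-quasiconvex. Assume that $g(0)=0$ and that $g$ is negative at $(1,\mu)$, $(\mu,1)$, and $(1,1)$. Then there exist $c>0$ and nonzero points $x_j\to0$ such that $g(x_j)\le-c\|x_j\|^N$.*

*Proof.* Put

$$X(a,b,\eta)=\Big(a-\frac\eta{c_1},\,b-\frac\eta{c_2}\Big),\qquad E=\{(a,b,\eta)\in\mathbb R^3\mid g(X(a,b,\eta))\le-\eta\}.$$

The inequality defining $E$ can be written as $g_{c_1e_1}(X)\le-c_1a$, and also as $g_{c_2e_2}(X)\le-c_2b$. Hence the sections of $E$ with $a$ fixed and the sections with $b$ fixed are convex. Since $g$ is quasiconvex, $(t,\mu t,0)$ and $(\mu t,t,0)$ belong to $E$ for $0\le t\le1$. Since $g$ is usc, $(1,1,\eta_0)\in E$ for some $\eta_0>0$.

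For $\theta\in(\mu,1)$, put

$$\alpha=\frac{\theta-\mu}{1-\mu}\in(0,1),\qquad\beta=\frac{\theta(1-\mu)}{1-\mu\theta}\in(0,\theta),\qquad q=\alpha\beta=\frac{\theta(\theta-\mu)}{1-\mu\theta}.$$

If $(t,t,\eta)\in E$ and $0<t\le1$, then

$$\begin{aligned}(\theta t,t,\alpha\eta)&=\alpha(t,t,\eta)+(1-\alpha)(\mu t,t,0)\in E,\\(\theta t,\theta t,q\eta)&=\beta(\theta t,t,\alpha\eta)+(1-\beta)(\theta t,\mu\theta t,0)\in E.\end{aligned}$$

By induction, $(\theta^j,\theta^j,q^j\eta_0)\in E$ for each $j$.

As a function of $\theta$, $q$ has value $1$ and derivative $2/(1-\mu)<N$ at $\theta=1$. Hence we can fix $\theta$ so that $\theta^N<q<\theta$. The points $x_j=X(\theta^j,\theta^j,q^j\eta_0)$ satisfy $\|x_j\|\le C\theta^j$ for a constant $C$, and $g(x_j)\le-\eta_0\theta^{jN}$. They are nonzero since $g(0)=0$. □

As a first consequence, the ball in (1.1) can be replaced by three points when $f$ is real-valued and usc.

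**Theorem 3.5.** *Let $v,w\in\mathbb R^n$ be linearly independent. Then each real-valued usc $\{0,v,w\}$-quasiconvex function $f$ is explicitly quasiconvex.*

*Proof.* We show that a point which is not a global minimizer is not a local minimizer. We may assume that this point is $0$ and that $f(0)=0$.

The set $G=L(f,<,0)$ is nonempty and open, so it contains $y$ with $c_1=\langle v,y\rangle\ne0$ and $c_2=\langle w,y\rangle\ne0$. Choose $p_1$ with $\langle v,p_1\rangle=c_1$ and $\langle w,p_1\rangle=0$, and put $p_2=y-p_1$. Then

$$\langle v,ap_1+bp_2\rangle=c_1a,\qquad\langle w,ap_1+bp_2\rangle=c_2b.\tag{3.1}$$

Hence Lemma 3.4 applies to $g(a,b)=f(ap_1+bp_2)$ if $\mu$ is close to $1$. It follows that $0\in\operatorname{cl}G$. □

We now prove the cross-ratio inequality.

**Theorem 3.6.** *Let $k\ge3$ be an integer, $v,w\in\mathbb R^n$ linearly independent, and $f$ a $\{0,v,w\}$-quasiconvex function of class $C^k$ on $\mathbb R^n$. Assume that $\nabla f(x)=0$, $f(y)<f(x)$, and $f(z)<f(x)$. Then the four inner products in (1.2) are nonzero, and (1.2) holds.*

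*Proof.* We may assume that $x=0$ and $f(0)=0$. Put $G=L(f,<,0)$. We first show that

$$f(u)=o(\|u\|^k)\qquad(u\to0).\tag{3.2}$$

Otherwise, the Taylor polynomial of order $k$ has a lowest nonzero homogeneous part $P$, of degree $l$ with $2\le l\le k$. For each $u$,

$$t^{-l}f(tu)\to P(u),\qquad t^{2-l}\nabla^2f(tu)\to\nabla^2P(u)\qquad(t\downarrow0).$$

By quasiconvexity, $P\le0$ on the open set $G$. Hence $P(u_0)<0$ for some $u_0$. If $l$ is even, then $f(\pm tu_0)<f(0)$ for small $t>0$, which is impossible. Thus $l$ is odd and $l\ge3$.

Fix $u\in\mathbb R^n$ and $\xi\in v^\perp$. Since $\nabla f_v(tu)\to-v\ne0$, there are vectors $\xi_t\to\xi$ orthogonal to $\nabla f_v(tu)$. By Proposition 2.1 (ii), $\langle\nabla^2f(tu)\xi_t,\xi_t\rangle\ge0$. Hence $\langle\nabla^2P(u)\xi,\xi\rangle\ge0$. This expression is odd in $u$, so it vanishes identically.

By polarization, $\partial_\xi\partial_{\xi'}P=0$ for $\xi,\xi'\in v^\perp$, and the same holds for $\xi,\xi'\in w^\perp$. The set $v^\perp\cup w^\perp$ spans $\mathbb R^n$, and among any three of its elements, two lie in the same hyperplane. Therefore all third derivatives of $P$ vanish. This contradicts $l\ge3$ and proves (3.2).

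By Lemma 3.3, $\langle v,\cdot\rangle$ and $\langle w,\cdot\rangle$ do not vanish on the convex set $G$. Hence each has a constant sign on $G$, and the ratio $R$ in (1.2) is positive. Interchanging $y$ and $z$ replaces $R$ by $1/R$, so it is enough to prove the upper bound.

Assume that $R\ge(k/(k-2))^2$. Moving $y$ slightly in a direction of $w^\perp\setminus v^\perp$, we may assume that this inequality is strict. Then $\mu=R^{-1/2}$ satisfies $0<\mu<1$ and $2/(1-\mu)<k$.

Let $z'$ be the positive multiple of $z$ with $\langle v,z'\rangle=\mu\langle v,y\rangle$. Since $R=\mu^{-2}$, we have $\langle w,y\rangle=\mu\langle w,z'\rangle$. For $\kappa>0$, put

$$p_1=\kappa(y-\mu z'),\qquad p_2=\kappa(z'-\mu y).$$

Then (3.1) holds with $c_1=\kappa(1-\mu^2)\langle v,y\rangle\neq0$ and $c_2=\kappa(1-\mu^2)\langle w,z'\rangle\neq0$. Moreover,

$$p_1+\mu p_2=\kappa(1-\mu^2)y,\quad\mu p_1+p_2=\kappa(1-\mu^2)z',\quad p_1+p_2=\kappa(1-\mu)(y+z').$$

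For small $\kappa$, each of these points has the form $\lambda u$ with $u\in[y,z]\subset G$ and $0<\lambda<1$. By Theorem 3.5, they belong to $G$. Hence Lemma 3.4 applies to $g(a,b)=f(ap_1+bp_2)$ with $N=k$, and its conclusion contradicts (3.2). □

**Corollary 3.7.** *Let $v,w\in\mathbb R^n$ be linearly independent. Then each $\{0,v,w\}$-quasiconvex function of class $C^\infty$ on $\mathbb R^n$ is pseudoconvex.*

*Proof.* Assume that a stationary point $x$ is not a global minimizer. Since (1.2) holds for all $k\ge 3$, the ratio equals $1$ for all $y,z$ in the nonempty open set $L(f,<,f(x))$. However, it changes when $y$ moves in a direction of $w^\perp\setminus v^\perp$. This contradiction and Proposition 2.1 (i) prove the statement. □

The following construction shows that Corollary 3.7 fails for every finite order of smoothness, even if the three points are replaced by $S_0$.

**Theorem 3.8.** *Let $n\ge2$ and $k\ge2$ be integers, and $0<\gamma<1/(k-1)$. Then there exists an $S_0$-quasiconvex function $f$ of class $C^k$ on $\mathbb R^n$ such that $f(0)=0$, $\nabla f(0)=0$, and*

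$$f(s,\bar x)<0\quad\text{whenever } s>0\text{ is sufficiently small and }\|\bar x\|\le\gamma s.\tag{3.3}$$

*Proof.* Choose a real number $m$ with $k-1<m<1/\gamma$. Then choose $\delta,\varepsilon\in(0,1)$ so small that

$$p:=1+\frac m{1+\delta}>k,\qquad m\sqrt{\varepsilon^2+\gamma^2}<1.$$

For $x=(s,\bar x)\in\mathbb R\times\mathbb R^{n-1}$, put

$$\nu(x)=\sqrt{\varepsilon^2s^2+\|\bar x\|^2},\qquad\rho=\nu+\nu^{1+\delta},\qquad V=\rho+s,\qquad W=m\rho-s.$$

Let $\chi$ be a $C^\infty$ function on $\mathbb R$ which equals $0$ on $(-\infty,1/2]$ and $1$ on $[1,\infty)$. Define

$$h=\begin{cases}\chi(s/\rho)\,V^mW&s>0,\\0&s\le0,\end{cases}\qquad\qquad\Phi=h+\Lambda W_+^p,$$

where $\Lambda>0$ is a large constant. The function $f$ will be a positive multiple of $\Phi$.

Since $\rho$ grows superlinearly, the set $\{s\ge\rho/2\}$ is compact. It contains the support of $h$ and the open set $\Omega=\{s>\rho\}$, on which $h=V^mW$. At the points described in (3.3) we have $W<0$, so that $s>m\rho>\rho$ and $\Phi=V^mW<0$.

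*Step 1: smoothness.* Away from $0$, $h$ is of class $C^\infty$ and $W_+^p$ is of class $C^k$. As $x\to0$, the derivatives of order $j\ge 0$ of $s,\rho,V,W$ are $O(\|x\|^{1-j})$. Moreover, $\rho\ge\varepsilon\|x\|$, and $V\ge\rho$ on the support of $h$. By the product and chain rules,

$$D^jh(x)=O(\|x\|^{m+1-j}),\qquad D^j(W_+^p)(x)=O(\|x\|^{p-j})\qquad(0\le j\le k).\tag{3.4}$$

Since $m+1>p>k$, all these derivatives tend to $0$. Hence $\Phi\in C^k(\mathbb R^n)$, $\Phi(0)=0$, and $\nabla\Phi(0)=0$.

From now on, let $x\ne0$ and $\xi=(\sigma,\bar\xi)\ne0$ with $\sigma\ge0$. Primes denote derivatives along the line $t\mapsto x+t\xi$ at $t=0$, and functions without an argument are evaluated at $x$. In Steps 2–4, we show that if $\Lambda$ is large enough, independently of $x$ and $\xi$, then

$$\Phi''\le0\quad\Longrightarrow\quad x\in\Omega,\quad\|\bar\xi\|\le\sigma,\quad\Phi'<0.\tag{3.5}$$

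The norm $\nu$ comes from an inner product, so $\nu''\ge0$ and $\nu'^2+\nu\nu''=\nu(\xi)^2$. We have

$$\rho'=\big(1+(1+\delta)\nu^\delta\big)\nu',\qquad\rho''=\nu''+(1+\delta)\nu^{\delta-1}(\nu\nu''+\delta\nu'^2).$$

It follows that

$$\rho''\ge\delta\nu^{\delta-1}\nu(\xi)^2>0,\qquad\rho'^2+\rho\rho''\ge\nu(\xi)^2,\qquad(W_+^p)''\ge mpW_+^{p-1}\rho''\ge0.\tag{3.6}$$

*Step 2: points outside $\Omega$.* If $s\le\rho$, then $W\ge(m-1)\nu>0$. By (3.6),

$$(W_+^p)''\ge c\,\nu^{p-2+\delta}\nu(\xi)^2$$

with a constant $c>0$. On the other hand, $h$ has compact support, so (3.4) gives $|h''|\le C\nu^{m-1}\nu(\xi)^2$ with a constant $C$. Since

$$m-1=p-2+(p-1)\delta\ge p-2+\delta$$

and $\nu$ is bounded on the support of $h$, we obtain $\Phi''>0$ at all nonzero points outside $\Omega$ when $\Lambda$ is large.

*Step 3: the direction $\xi$.* Let $x\in\Omega$ and $\Phi''\le0$. Since $V+W=(m+1)\rho$, differentiation of $V^mW$ gives

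$$h''=m(m-1)V^{m-2}WV'^2+2mV^{m-1}V'W'+m(m+1)V^{m-1}\rho\rho''.\tag{3.7}$$

Substituting $W=(m+1)\rho-V$, $V'=\rho'+\sigma$, and $2W'-(m-1)V'=(m+1)(\rho'-\sigma)$, we get

$$\frac{h''}{m(m+1)}=(m-1)V^{m-2}\rho V'^2+V^{m-1}(\rho'^2+\rho\rho''-\sigma^2).\tag{3.8}$$

By (3.6), $h''\le\Phi''\le0$. Hence $\sigma^2\ge\rho'^2+\rho\rho''$. Using (3.6) again, we obtain $\sigma\ge\nu(\xi)\ge\|\bar\xi\|$ and $\sigma>|\rho'|$. In particular,

$$0<V'<2\sigma.\tag{3.9}$$

*Step 4: the sign of $\Phi'$.* In the situation of Step 3, assume that $\Phi'\ge0$. Put $M=V^m+\Lambda pW_+^{p-1}>0$. Since $\Phi'=mV^{m-1}WV'+MW'$, we have

$$W'\ge-\frac{mV^{m-1}WV'}M.$$

We insert this into (3.7), using $V'>0$, and add the estimate for $\Lambda(W_+^p)''$ from (3.6). This gives

$$\frac{\Phi''}m\ge V^{m-2}WV'^2\Big(m-1-\frac{2mV^m}M\Big)+\Big((m+1)V^{m-1}\rho+\Lambda pW_+^{p-1}\Big)\rho''.\tag{3.10}$$

If $W\le0$, then $M=V^m$. The first term on the right is nonnegative and the second is positive, contrary to $\Phi''\le0$.

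Let $W>0$. Then $(m+1)\rho>V$, so (3.10) gives

$$\frac{M\Phi''}m\ge M^2\rho''-2mV^{2m-2}WV'^2.$$

Put $\tau=W/V^{1+\delta}$. Since $(1+\delta)(p-1)=m$, we have $M=V^m(1+\Lambda p\tau^{p-1})$. Since $\nu\le V$ and $\delta<1$, (3.6) gives $\rho''\ge\delta\varepsilon^2V^{\delta-1}\sigma^2$. Together with (3.9), this yields

$$\frac{M\Phi''}m\ge\delta\varepsilon^2V^{2m+\delta-1}\sigma^2\Big((1+\Lambda p\tau^{p-1})^2-\frac\tau{\tau_0}\Big),\qquad\tau_0=\frac{\delta\varepsilon^2}{8m}.$$

We require $\Lambda\ge\tau_0^{1-p}$. Since $p>2$, we then have $1+\Lambda p\tau^{p-1}>\max\{1,\tau/\tau_0\}$ for every $\tau>0$. Hence $\Phi''>0$, again a contradiction. This proves (3.5).

*Step 5: conclusion.* Since $\Omega$ is bounded, we can choose a positive multiple $f$ of $\Phi$ with $\|\nabla f\|\le1/2$ on $\Omega$. If $f''\le0$, then (3.5) gives $\xi\in K_0$, hence $\|\xi\|\le\sqrt2\,\sigma$, and

$$-\sigma<f'<0.$$

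For such $\xi$, we have $\langle v,\xi\rangle\ge0$ if $v\in K_0$, and $\langle v,\xi\rangle\le-\sigma$ if $v\in-e_1-K_0$.

Therefore, for each $v\in S_0$, $(f_v)'=0$ implies $(f_v)''>0$. This implication is unchanged when $\xi$ is replaced by $-\xi$, so it holds for all $x\ne0$ and $\xi\ne0$. By Proposition 2.1 (iii), $f_v$ is quasiconvex. □

**Remark 3.9.** If $\rho$ is replaced by $\|\bar x\|$, then for $s>0$ the function $V^mW$ is a constant multiple of Burkholder's function with exponent $m+1$, and (3.8) is his formula for its second derivative, see [3, 4]. The parameter $\varepsilon$ removes the singularity along the axis. The term $\nu^{1+\delta}$ bends the cone $\{W\le0\}$ into a strictly convex body, and this curvature is what Steps 2 and 4 use.

**Corollary 3.10.** *For each $k\ge3$ and each pair of linearly independent vectors $v,w$, the constants in (1.2) are best possible. For functions of class $C^2$, the ratio in (1.2) can be arbitrarily large.*

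*Proof.* By (2.1), we may assume that $v=e_1+e_2$ and $w=e_1-e_2$, which belong to $K_0$. Take $f$ from Theorem 3.8, $x=0$, $y=s(e_1+\gamma e_2)$, and $z=s(e_1-\gamma e_2)$ with $s>0$ small. The ratio equals $((1+\gamma)/(1-\gamma))^2$. As $\gamma\uparrow1/(k-1)$, it tends to $(k/(k-2))^2$ if $k\ge3$, and to $\infty$ if $k=2$. For the lower constant, interchange $y$ and $z$. □

We can now characterize the sets $A$.

**Theorem 3.11.** *Let $0\in A\subset\mathbb R^n$, and let $k$ be a positive integer.*

(I) *The following statements are equivalent:*

- (a) *$A$ is not split by any ray,*
- (b) *each $A$-quasiconvex function of class $C^\infty$ is pseudoconvex,*
- (c) *each $A$-quasiconvex polynomial of degree four is pseudoconvex,*
- (d) *each real-valued usc $A$-quasiconvex function is explicitly quasiconvex.*

(II) *The following statements are equivalent:*

- (a) *$A$ is not split by any pointed cone,*
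- (b) *each $A$-quasiconvex function of class $C^k$ is pseudoconvex,*
- (c) *for each real-valued usc $A$-quasiconvex function, each critical point is a global minimizer.*

(III) *The following statements are equivalent:*

- (a) *$A$ is not split by any half space,*
- (b) *each proper $A$-quasiconvex function is explicitly quasiconvex,*
- (c) *each proper lower semicontinuous $A$-quasiconvex function is essentially quasiconvex.*

*Proof.* We begin with (II). Lemmas 3.2 and 3.3 show that (a) implies (c), and Proposition 2.1 (i) shows that (c) implies (b). If (a) fails, then $TA\subset S_0$ for an invertible $T$. Let $f$ be given by Theorem 3.8 with order of smoothness $\max\{k,2\}$ if $n\ge2$, and let $f=\phi$ if $n=1$. By (2.1), $f\circ(T^\top)^{-1}$ is a counterexample to (b).

Next, we prove (I). Assume (a). If $A$ contains two linearly independent vectors, then (b) and (d) follow from Corollary 3.7 and Theorem 3.5. Otherwise $A$ lies in a line through $0$. By Lemma 3.2, it is not split by any pointed cone, so (b) and (d) follow from (II)(c). Clearly, (b) implies (c).

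If (a) fails, then $A\subset\{ae\mid a\ge0\text{ or }a\le-1\}$ for some $e\ne0$. By Example 2.2, $\phi(\langle e,\cdot\rangle)$ and $\psi(\langle e,\cdot\rangle)$ are counterexamples to (c) and (d), respectively.

Finally, we prove (III). Assume that (b) fails for $f$. Then there are $x,y\in\operatorname{dom}f$ and a point $z$ strictly between them with $f(y)<f(x)\le f(z)$. Put $u=(y-x)/(f(x)-f(y))$. If $-1<\langle v,u\rangle<0$, then $f_v(y)<f_v(x)<f_v(z)$, so $v\notin A$. Hence $A$ is split by $\{v\mid\langle v,u\rangle\ge0\}$. Thus (a) implies (b), and clearly (b) implies (c).

If (a) fails, there is $u\ne0$ with $\langle v,u\rangle\notin(-1,0)$ for each $v\in A$. Put $f(tu)=\psi(t)$, and $f=\infty$ outside $\mathbb Ru$. By Example 2.2, $f$ is a counterexample to (c). □

## 4. Discussions and applications

In this section, we compare the three parts of Theorem 3.11, and then return to two further results of [10].

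### 4.1. Examples for Theorem 3.11

Let $n\ge2$, let $v,w$ be linearly independent, and let $k\ge 1$ be finite. The table shows whether all $A$-quasiconvex functions in each class have the stated property.

| $A$ | $C^\infty$: pseudoconvex | $C^k$: pseudoconvex | proper: explicitly quasiconvex |
|---|---|---|---|
| $\{0,v\}$ | no | no | no |
| a finite set or a pointed closed convex cone containing $0,v,w$ | yes | no | no |
| the segment $[-v,v]$, or a closed ball with $0$ on its boundary | yes | yes | no |
| $\{0\}\cup\{u\mid\Vert u\Vert=1\}$ | yes | yes | yes |

For the second row, a finite set lies in $\Gamma(tu)$ for large $t$ if $u$ is not orthogonal to any of its nonzero elements. For the third row, $-e-K$ is closed and does not contain $0$, so a cone $K$ which splits $A$ contains all points of $A$ near $0$ and cannot be pointed. In the last row, each nonzero linear form maps $A$ onto a neighborhood of $0$.

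By Theorem 3.11 (I), the quartic of [10], composed with a linear form, is a counterexample whenever there is a $C^\infty$ counterexample. By Theorem 3.8, this is false for $C^k$ counterexamples.

Upper semicontinuity in Theorem 3.5 cannot be replaced by lower semicontinuity. Let $f(x)=\max\{0,x_1,x_2\}$ for $x\in\mathbb R^2\setminus\{0\}$, and $f(0)=-1$. For $v\in\{0,e_1,e_2\}$, each strict level set of $f_v$ is empty, equal to $\{0\}$, or a strict level set of a convex function. Hence $f$ is $\{0,e_1,e_2\}$-quasiconvex, but $(-1,-1)$ is a local minimizer which is not global.

### 4.2. Monotonicity of the gradient

In [10, Theorem 4.4], $A$ is assumed to be convex, and the Clarke subdifferential of a proper lower semicontinuous $A$-quasiconvex function is shown to be monotone on $\{x\mid\partial^Cf(x)\subset A\}$. For $C^\infty$ functions and sets not contained in a line, convexity of $A$ is unnecessary and the conclusion is stronger.

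**Corollary 4.1.** *Let $A\subset\mathbb R^n$ be a set which is not contained in any affine line, $f$ an $A$-quasiconvex function of class $C^\infty$, and $X=\{x\mid\nabla f(x)\in A\}$. Then*

$$f(y)\ge f(x)+\langle\nabla f(x),y-x\rangle\qquad(x\in X,\ y\in\mathbb R^n).$$

*In particular, $\nabla f$ is monotone on $X$.*

*Proof.* Let $x\in X$ and $v=\nabla f(x)$. The set $A-v\subset Q(f_v)$ contains $0$ and two linearly independent vectors. By Corollary 3.7, $x$ is a global minimizer of $f_v$. Monotonicity follows by adding the inequalities for two points of $X$. □

By Theorem 3.8, the displayed inequality can fail for $C^k$ functions, even for the convex set $A=K_0$.

### 4.3. Essential quasiconvexity of fractional functions

Let $D\subset\mathbb R^n$ be nonempty, open, and convex, and let $g:\mathbb R^n\to\mathbb R$ be concave and positive on $D$. Let $\Sigma_g$ be the set of slopes of affine majorants of $g$. In terms of the Fenchel conjugate, $\Sigma_g=-\operatorname{dom}(-g)^*$. Then $C_g=\{tv\mid t\ge0,\ v\in\Sigma_g\}$ is a convex cone. For a real-valued function $f$ on $\mathbb R^n$ which is nonnegative on $D$, let $F=f/g$ on $D$ and $F=\infty$ outside $D$.

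By [10, Theorem 4.6], with the sign used in its proof, $F$ is quasiconvex if $f$ is $C_g$-quasiconvex. It is essentially quasiconvex if $f$ is $(C_g+B(0,r))$-quasiconvex for some $r>0$. For usc numerators, we determine when the ball can be omitted.

**Theorem 4.2.** *For $D$ and $g$ as above, the following statements are equivalent:*

(i) *$F$ is essentially quasiconvex for each real-valued usc $C_g$-quasiconvex function $f$ which is nonnegative on $D$,*

(ii) *$g$ is not constant on any open affine half space which meets $D$.*

*Proof.* We use the following observation from the proof in [10]. Let $f$ be $C_g$-quasiconvex, $\alpha>0$, and $\tilde g$ a real-valued infimum of affine functions with slopes in a set $\Sigma$. Since a supremum of quasiconvex functions is quasiconvex,

$$v+\alpha\Sigma\subset C_g\quad\Longrightarrow\quad v\in Q(f-\alpha\tilde g).\tag{4.1}$$

Assume (ii), and let $f$ be as in (i). Suppose that $x\in D$ is a local minimizer of $F$ and that $F(y)<\alpha:=F(x)$. Then $\alpha>0$. The usc function $h=f-\alpha g$ has a local minimum at $x$, and $h(y)<0=h(x)$.

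By (4.1), $C_g\subset Q(h)$. By Theorem 3.11 (I), $C_g$ is split by a ray $[0,\infty)e$. Since $C_g$ is a cone and $g$ is not constant, $C_g=[0,\infty)e$. Hence $g=\varphi(\langle e,\cdot\rangle)$ with $\varphi$ concave and nondecreasing.

Choose $b$ in the open interval $\{\langle e,u\rangle\mid u\in D\}$ larger than $\langle e,x\rangle$ and $\langle e,y\rangle$. By (ii), the right derivative $c$ of $\varphi$ at $b$ is positive. Replace $\varphi(t)$ by $\varphi(b)+c(t-b)$ for $t\ge b$, and let $\tilde g$ be the resulting concave function on $\mathbb R^n$. By (4.1) with $\Sigma=[c,\infty)e$,

$$[-\alpha c,\infty)e\subset Q(f-\alpha\tilde g).$$

The set on the left contains $0$ and is not split by any ray. However, $f-\alpha\tilde g$ agrees with $h$ near $x$ and at $y$. This contradicts Theorem 3.11 (I), so (i) holds.

Conversely, assume that $g$ is constant on $H=\{x\mid\langle e,x\rangle>b\}$, where $e\ne0$, and let $x_0\in D\cap H$. Each affine majorant of $g$ is bounded below on $H$, so $C_g\subset[0,\infty)e$. Put

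$$f(x)=\min\{1,\exp(-\langle e,x-x_0\rangle)\}.$$

For $v\in C_g$, $f_v$ is a nonincreasing function of $\langle e,x\rangle$, and is therefore quasiconvex. For small $t>0$, $x_0-te$ is a local minimizer of $F$, and $F(x_0+te)<F(x_0-te)$. Hence (i) fails. □

**Corollary 4.3.** *Let $D$ and $g$ be as above, and let $f$ be $C_g$-quasiconvex and nonnegative on $D$. Assume that $f$ and $g$ are of class $C^\infty$ on $\mathbb R^n$, and that $C_g$ is not contained in a line. Then each stationary point of $F$ in $D$ is a global minimizer.*

*Proof.* Let $\nabla F(x)=0$ and $\alpha=F(x)$. The case $\alpha=0$ is clear. If $\alpha>0$, then $x$ is a stationary point of $f-\alpha g$, which is $C_g$-quasiconvex by (4.1). By Corollary 3.7, $f-\alpha g\ge0$. Hence $F\ge\alpha$. □
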